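# Mathematical Programs with Complementarity Constraints: Exact Conditions for the Stability of Weakly Stationary Points

Claude

*Autonomous unpublished manuscript*

We consider programs with vertical complementarity constraints and $C^2$ data. Without assuming a constraint qualification or strict complementarity, we characterize when the weakly stationary points near a given one form a nonempty compact set that varies continuously under all small $C^2$ perturbations. The criterion involves only derivatives at the given point, and it can hold where the Mangasarian-Fromovitz condition fails. When it holds, the set is finite and Hölder continuous with exponent $1/2$, and we determine exactly when it is Lipschitz continuous and when it is a singleton. This replaces the hypotheses of the stability theorems of Scheel and Scholtes by necessary and sufficient ones. The results concern the stationary points themselves, not their multipliers.

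*Key words.* Vertical complementarity constraints, weak stationarity, stability, Hausdorff continuity, constraint qualification.

## 1. Introduction.

When an equilibrium model is embedded in an optimization problem, its data are rarely known exactly, and one wants to know how stationary points react to errors. In nonlinear programming the classical answers are due to Robinson (1980) and Kojima (1980). Complementarity constraints add a new effect: a stationary point may split into several points, none of which jumps or disappears. We study this effect for the program

$$
\begin{array}{lll}
\text{MPCC} & \min & f(z)\\
& \text{s.t.} & \min\{F_{k1}(z),\dots,F_{kl}(z)\}=0,\quad k=1,\dots,m,\\
&& g(z)\le 0,\quad h(z)=0,
\end{array}
$$

with $z\in\mathbb R^n$ and $C^2$ data.

Scheel and Scholtes (2000) proved two stability theorems for its weakly stationary points. Their Theorem 11 gives a locally unique, piecewise smooth stationary point. It assumes upper level strict complementarity and a common nonzero sign for a family of determinants. Their Theorem 12 drops strict complementarity, enlarges the family of determinants, and gives a finite, Hausdorff continuous set of stationary points. Both sets of hypotheses imply the linear independence constraint qualification (LICQ).

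Later work has concentrated on other stationarity concepts. Strong stability, which includes local uniqueness, was characterized for C-stationary points by Jongen et al. (2012) under LICQ, and by Hernández Escobar and Rückmann (2021) under a condition of Mangasarian-Fromovitz type. For M-stationary points see Guo et al. (2012) and Günzel et al. (2021). To our knowledge, exact conditions for the continuity of the set of weakly stationary points have not been given.

We give such conditions with no constraint qualification as a standing assumption. Section 2 introduces a first order and a second order condition, and Section 3 proves that together they are equivalent to continuity. Under these two conditions, Section 4 finds the exact modulus of continuity, and Section 5 bounds the number of branches and characterizes uniqueness.

We first fix the notation. Let $\bar z$ be a weakly stationary point, and let $B$ be a closed ball around $\bar z$ on which the constraints inactive at $\bar z$ stay inactive. They also stay inactive under small perturbations, so we discard them. The remaining functions $F_{kj}$, $-g_r$, $h_s$ are denoted by $c_i$, with $i$ in the index sets $\mathcal F$, $\mathcal G$, $\mathcal E$, respectively. Put $A=\mathcal F\cup\mathcal G\cup\mathcal E$. We write $J+i$ for $J\cup\{i\}$ and $J-i$ for $J\setminus\{i\}$.

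A *problem* is a pair $P=(f,c)$ in the space $\mathcal P$ of $C^2$ data on $B$, equipped with the $C^2$ norm. The given problem is $\bar P=(\bar f,\bar c)$. The finite dimensional family $\mathcal P_0\subseteq\mathcal P$ arises by adding a polynomial of degree at most two to $\bar f$ and affine functions to the $\bar c_i$.

A set $J\subseteq A$ is *admissible* if it contains $\mathcal E$ and at least one index from each row of $F$. Thus $x$ is feasible if and only if $c(x)\ge0$ and its active set $\{i\mid c_i(x)=0\}$ is admissible. Let

$$M_J=\{\omega\in\mathbb R^A\mid \omega_i=0\text{ for }i\notin J,\ \ \omega_i\ge0\text{ for }i\in\mathcal G\}.$$

A feasible point $x$ with active set $J$ is *weakly stationary* if

$$\nabla f(x)=\sum_i\omega_i\nabla c_i(x)\tag{1}$$

for some $\omega\in M_J$. At the reference point we set $a_0=\nabla\bar f(\bar z)$, $a_i=\nabla\bar c_i(\bar z)$, and

$$
C_J=\Big\{\sum_i\omega_ia_i\ \Big|\ \omega\in M_J\Big\},\qquad
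\Lambda_J=\Big\{\omega\in M_J\ \Big|\ \sum_i\omega_ia_i=a_0\Big\},
$$

$$
T_J=\{d\mid a_i^\top d=0,\ i\in J\},\qquad
H(\omega)=\nabla^2\bar f(\bar z)-\sum_i\omega_i\nabla^2\bar c_i(\bar z).
$$

Rank and independence of $J$ refer to the vectors $a_i$, $i\in J$. An admissible set $J$ is called

- *stationary* if $a_0\in C_J$, and *strictly stationary* if $a_0\in\operatorname{int}C_J$;
- *basic* if it is stationary and independent;
- *abnormal* if it has an *abnormal multiplier*, i.e., a nonzero $v\in M_J$ with $\sum_i v_ia_i=0$, and *regular* otherwise.

LICQ says that $A$ is independent. The Mangasarian-Fromovitz constraint qualification (MFCQ) says that $A$ is regular. A quadratic form on the zero space is regarded as positive definite.

## 2. Stability conditions.

Given a closed ball $Z\subseteq B$ around $\bar z$, let $S(P)$ be the set of weakly stationary points of $P$ in $Z$. For $\mathcal Q=\mathcal P$ or $\mathcal Q=\mathcal P_0$, we call $\bar z$ *continuously stable in $\mathcal Q$* if, for some $Z$, the map $S$ has nonempty compact values and is Hausdorff continuous on a neighbourhood of $\bar P$ in $\mathcal Q$. Since $Z$ is compact, this means that $S$ has a closed graph and is lower semicontinuous near $\bar P$.

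### 2.1. Examples and conditions.

The following programs are not covered by the theorems of Scheel and Scholtes at $t=0$. We write $s^+=\max\{s,0\}$.

**EXAMPLE 1.**

(1) Minimize $\frac12(z_1^2-z_2^2)-t_1z_1+t_2z_2$ subject to $\min\{z_1,z_2\}=0$. The weakly stationary points are $(0,0)$, $(t_1^+,0)$ and $(0,t_2^+)$. LICQ holds, but the determinants belonging to the two half axes have opposite signs.

(2) Minimize $u$ over $(u,y)\in\mathbb R\times\mathbb R^m$ subject to $\min\{y_k,\,y_k-u+t_k\}=0$ for $k=1,\dots,m$. The feasible set is the curve $y_k=(u-t_k)^+$, and the weakly stationary points are its kinks $u=t_1,\dots,t_m$. MFCQ fails for $m\ge2$.

(3) Minimize $z_1+z_2$ subject to $\min\{z_1,z_2\}=0$ and $z_1-z_2\ge t$. MFCQ fails, and the only weakly stationary point is $(t^+,0)$. With the objective $-z_1$ instead, the origin is weakly stationary for $t=0$, but no point is weakly stationary for $t>0$.

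The last example shows that an exact substitute for MFCQ must involve the objective. The appropriate condition asks that every abnormal multiplier can be resolved by releasing one complementarity function.

**(RC)** The *release condition* holds if, for every admissible $J$ and every abnormal multiplier $v$ of $J$, there is an $i\in J$ such that $v_i<0$ and $J-i$ is admissible and strictly stationary.

Such an index $i$ belongs to $\mathcal F$. Under MFCQ the condition is vacuous. In general it implies:

$$\text{every abnormal set is strictly stationary, has rank } n\text{, and has at least } n+1\text{ elements.}\tag{2}$$

The second condition concerns basic sets, each of which has a unique multiplier.

**(IC)** The *inertia condition* holds if, for every basic $J$ with multiplier $\omega$,

- (a) the form $H(\omega)$ is nonsingular on $T_J$;
- (b) if $r\in\mathcal G\setminus J$ and $J+r$ is independent, then $H(\omega)$ has equally many negative eigenvalues on $T_J$ and on $T_{J+r}$;
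- (c) if $r\in\mathcal G\setminus J$ and $J+r$ is dependent, then $H(\omega)$ is positive definite on $T_J$.

Unlike the determinant condition in Theorem 12 of Scheel and Scholtes, (IC) never compares sets with different complementarity indices.

### 2.2. Regular index sets.

For a regular stationary set $J$, consider the smooth program

$$\text{NLP}^J(P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in J\setminus\mathcal G,\qquad c_i(x)\ge0,\ i\in J\cap\mathcal G.$$

Its multiplier set at $\bar z$ is the polytope $\Lambda_J$. For $\omega\in\Lambda_J$ put $J(\omega)=(J\setminus\mathcal G)\cup\{i\mid\omega_i\ne0\}$. We use the sufficiency part of the characterization of strong stability by Kojima (1980).

**THEOREM 2 (KOJIMA).** *Let $J$ be regular and stationary, and suppose that one of the following holds.*

(1) *$J$ is independent, $\Lambda_J=\{\omega\}$, and the restrictions of $H(\omega)$ to the spaces $T_{J'}$, $J(\omega)\subseteq J'\subseteq J$, have determinants of the same nonzero sign.*

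(2) *$H(\omega)$ is positive definite on $T_{J(\omega)}$ for every $\omega\in\Lambda_J$.*

*Then, for every sufficiently small $Z$ and all $P$ near $\bar P$, the program $\text{NLP}^J(P)$ has exactly one Karush-Kuhn-Tucker (KKT) point $x^J(P)$ in $Z$. Moreover, $x^J(P)\to\bar z$ as $P\to\bar P$.*

**LEMMA 3.** *Assume (IC), and let $J$ be regular and stationary. If $J\cup\mathcal G$ is independent, then hypothesis (1) of Theorem 2 holds. Otherwise hypothesis (2) holds.*

PROOF. The first assertion follows from (IC)(a) and (b).

Suppose that $J\cup\mathcal G$ is dependent, and let $\omega$ be a vertex of $\Lambda_J$. Then $J(\omega)$ is basic, since a linear dependence would allow us to move $\omega$ in two opposite directions within $\Lambda_J$. Add indices from $\mathcal G$ to $J(\omega)$, one at a time, until the first dependence occurs. By (c), $H(\omega)$ is positive definite on the subspace of the last independent set. By (a) and (b), it is positive definite on $T_{J(\omega)}$.

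An arbitrary $\omega\in\Lambda_J$ is a convex combination of vertices $\omega'$ with $J(\omega')\subseteq J(\omega)$. Since $H$ is affine, the assertion follows. □

The vertex argument also shows that every regular stationary set $J$ has a basic subset containing $J\setminus\mathcal G$.

**LEMMA 4.** *Assume (RC) and (IC). For every sufficiently small $Z$ there are a constant $\kappa$ and an open convex neighbourhood $\mathcal U$ of $\bar P$ such that the following hold for $P\in\mathcal U$ and $x,y\in Z$.*

(a) *If $J$ is regular and (1) holds with $\omega\in M_J$, then $J$ is stationary and $\|\omega\|\le\kappa$.*

(b) *If $J$ is strictly stationary, then (1) holds for some $\omega\in M_J$.*

(c) *If $J$ is independent, so are the vectors $\nabla c_i(x)$, $i\in J$. If $J$ has rank $n$, then $\|x-y\|\le\kappa\|c_J(x)-c_J(y)\|$.*

(d) *If $J$ is regular and stationary, then $x^J$ is defined and continuous on $\mathcal U$.*

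(e) *$S$ has a closed graph on $\mathcal U$, and $S(\bar P)=\{\bar z\}$. The points of $S(P)$ lie in $\operatorname{int}Z$, and their active sets are stationary and pairwise distinct.*

PROOF. Let $(P,x)\to(\bar P,\bar z)$. Unbounded solutions of (1) yield an abnormal multiplier after normalization, while bounded ones accumulate in $\Lambda_J$. This proves (a). For (b), choose a simplex with vertices in $C_J$ and with $a_0$ in its interior. This configuration survives small changes of the gradients. Part (c) follows from continuity of the gradients and the mean value formula. By Theorem 2 and Lemma 3, $x^J$ is defined. Its graph is closed by (a), which gives (d).

Let $x\in S(P)$ have active set $J$. If $J$ is regular, then $J$ is stationary and $x=x^J(P)$. If $J$ is abnormal, then (2) and (c) show that $x$ is the only zero of $c_J$ in $Z$, and that $\|x-\bar z\|\le\kappa\|c_J(\bar z)\|$. It remains to check closedness. A limit of weakly stationary points with a common active set $J$ is feasible, and its active set contains $J$. By (a) or (b), it satisfies (1) with some $\omega\in M_J$. □

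## 3. Continuity of the set of stationary points.

We now state the main result.

**THEOREM 5.** *For a weakly stationary point $\bar z$ of an MPCC with $C^2$ data, the following are equivalent.*

(i) *$\bar z$ is continuously stable in $\mathcal P$.*

(ii) *$\bar z$ is continuously stable in $\mathcal P_0$.*

(iii) *(RC) and (IC) hold.*

*In this case every sufficiently small $Z$ can be used, $S(\bar P)=\{\bar z\}$, and $S(P)$ is finite for $P$ near $\bar P$.*

Several devices in the proof have precedents. Deactivating constraints and perturbing a gradient follow Kojima (1980). Günzel and Jongen (2006) showed that abnormal multipliers destroy strong stability in nonlinear programming. Arguing across a set of codimension two is familiar from the theory of piecewise affine maps (cf. Scholtes 1994).

PROOF. Clearly (i) implies (ii).

**(ii) implies (iii).** On a neighbourhood of $\bar P$ in $\mathcal P_0$, the map $S$ is closed and lower semicontinuous. All modifications below are small enough to stay in this neighbourhood. Two of them are used repeatedly.

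- To *restrict to* an admissible set $J$, add a small positive constant to every $c_i$ with $i\notin J$. The active set at $\bar z$ becomes $J$.
- To *move a multiplier* $\omega$ to a nearby $\omega'$, add to $f$ the second order Taylor polynomial of $\sum_i(\omega'_i-\omega_i)c_i$ at $\bar z$. The Hessian of the Lagrangian at $\bar z$ is unchanged.

*Step 1. Every abnormal set $J$ is strictly stationary.* Otherwise, restrict to $J$ and add a small linear term to $f$ so that $b=\nabla f(\bar z)\notin C_J$. Take an abnormal multiplier $v$ and an index $i$ with $v_i\ne0$. Add $t\,b^\top(x-\bar z)/v_i$ to $c_i$. For $t>0$ the point $\bar z$ is weakly stationary with multiplier $v/t$, but for $t=0$ it is not. This contradicts closedness.

*Step 2. (RC) holds.* Let $v$ be an abnormal multiplier of $J$, and put

$$I=\{i\in J\mid v_i<0,\ J-i\text{ is admissible}\}\subseteq\mathcal F.$$

Suppose that no $J-i$ with $i\in I$ is strictly stationary. By Step 1, these sets are regular.

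We claim that $\omega_i\le0$ for all $\omega\in\Lambda_J$ and $i\in I$. By Step 1 there is a simplex $\Delta\subseteq C_J$ with $a_0$ in its interior, and its points have uniformly bounded coefficient vectors in $M_J$. Suppose that $\omega_i>0$. For small $\tau>0$, every point of $(1-\tau)a_0+\tau\Delta$ then has a coefficient vector in $M_J$ with positive $i$th entry. Adding a positive multiple of $v$ removes that entry. Hence $a_0\in\operatorname{int}C_{J-i}$, a contradiction.

It follows that, for $\delta>0$, the vector $a_0-\delta\sum_{i\in I}a_i$ lies in the open set $(\operatorname{int}C_J)\setminus\bigcup_{i\in I}C_{J-i}$. Choose $b$ in this open set, close to $a_0$, and outside every proper subspace spanned by some of the $a_i$, $i\in J$. Restrict to $J$ and arrange that $\nabla f(\bar z)=b$. Then $\bar z$ is weakly stationary.

Now replace $c$ by $c-\varepsilon v$. Lower semicontinuity provides weakly stationary points $x_\varepsilon\to\bar z$. Along a sequence $\varepsilon\downarrow0$ they have a common active set $J'\subseteq J$. If $J'$ is regular, the multipliers are bounded, so $b\in C_{J'}$. This has two consequences.

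First, $J'$ has rank $n$. This follows from the choice of $b$ if $J'$ is regular, and from Step 1 otherwise. Hence $\|x_\varepsilon-\bar z\|=O(\varepsilon)$.

Second, $I\subseteq J'$, since otherwise $J'$ is regular and $b\in C_{J'}\subseteq C_{J-i}$ for some $i\in I$. Being admissible, $J'$ also contains the remaining indices with $v_i<0$. Thus $v^\top(c(x_\varepsilon)-\varepsilon v)\ge0$.

The function $v^\top c$ and its gradient vanish at $\bar z$. Therefore

$$\varepsilon\|v\|^2\le v^\top c(x_\varepsilon)=O(\|x_\varepsilon-\bar z\|^2)=O(\varepsilon^2),$$

which is impossible.

*Step 3. (IC)(a) holds.* Let $J$ be basic. Restrict to $J$, and move the multiplier so that its entries on $J$ are nonzero, and positive on $J\cap\mathcal G$. Multipliers vary continuously under linear independence. For nearby data, the weakly stationary points near $\bar z$ are therefore exactly the critical points of the objective on $\{c_J=0\}$.

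Suppose that the Hessian $H$ of the Lagrangian is singular on $T_J$. After adding a small quadratic term to $f$, the kernel of this restricted form is spanned by one unit vector $e$. Put $\ell(x)=e^\top(x-\bar z)$. Since $H$ is nonsingular on $T_J\cap e^\perp$, the equations

$$c_J(x)=0,\qquad \ell(x)=s,\qquad \nabla f(x)-\sum_{i\in J}\omega_i\nabla c_i(x)=\beta e$$

have a locally unique $C^1$ solution $(x(s),\omega(s),\beta(s))$ with $\beta(0)=0$. Differentiation gives $x'(0)\in T_J$ and $\beta'(0)=e^\top Hx'(0)=0$.

For the objective $f-\alpha\ell-\frac12\gamma\ell^2$, the weakly stationary points near $\bar z$ are the points $x(s)$ with $\beta(s)-\gamma s=\alpha$. Lower semicontinuity in $\alpha$ shows that, on a fixed interval around zero and for all small $|\gamma|$, the function $\beta(s)-\gamma s$ has no local extremum. It is therefore strictly monotone. Its derivative at zero is $-\gamma$, so it decreases for $\gamma>0$ and increases for $\gamma<0$. Letting $\gamma\to0$ shows that $\beta$ is constant. This contradicts strict monotonicity for $\gamma=0$.

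*Step 4. (IC)(b) holds.* Let $J$ be basic and $J+r$ independent, with $r\in\mathcal G\setminus J$. Restrict to $J+r$, and move the multiplier as in Step 3, keeping $\omega_r=0$. By Step 3, $H$ is nonsingular on both $T_J$ and $T_{J+r}$.

Replace $c_r$ by $c_r-\varepsilon$ with $\varepsilon>0$. There are weakly stationary points $x(\varepsilon)\to\bar z$, and all constraints in $J$ are active at them. The only critical point of $f$ on $\{c_J=0\}$ near $\bar z$ is $\bar z$ itself, which is now infeasible. Hence $r$ is active too. Thus $(x(\varepsilon),\omega(\varepsilon))$ is the $C^1$ solution of the Lagrange equations for $J+r$, and $\omega_r'(0)\ge0$.

The derivative $d=x'(0)$ satisfies

$$d\in T_J,\qquad a_r^\top d=1,\qquad Hd=\sum_{i\in J+r}\omega_i'(0)a_i.$$

So the decomposition $T_J=T_{J+r}\oplus\mathbb Rd$ is $H$-orthogonal, and $d^\top Hd=\omega_r'(0)\ge0$. This proves (b).

*Step 5. (IC)(c) holds.* Let $J$ be basic and $J+r$ dependent. If $H(\omega)$ is not positive definite on $T_J$, then by Step 3 its restriction has an eigenvector $u\in T_J$ with a negative eigenvalue. Add $\delta u^\top(x-\bar z)$ to $c_r$. This changes neither $\omega$ nor $H(\omega)$. The set $J+r$ becomes independent, with subspace $T_J\cap u^\perp$, on which there is one negative eigenvalue fewer. This contradicts Step 4, applied to the perturbed problem.

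**(iii) implies (i).** Take $Z$ and $\mathcal U$ from Lemma 4. For each abnormal $J$ with $n+1$ elements, fix an abnormal multiplier $v$. By (2), it spans the linear dependences of $J$.

The Jacobian of $c_J$, averaged over a segment in $Z$, is close to the Jacobian of $\bar c_J$ at $\bar z$, so it has a left null vector close to $v$. With $Z$ and $\mathcal U$ small enough, for all $P\in\mathcal U$ and $y,w\in Z$ there is therefore a $\tilde v\in\mathbb R^J$ with

$$\tilde v^\top c_J(w)=\tilde v^\top c_J(y),\qquad |\tilde v_j-v_j|\le\tfrac12|v_j|\ \text{ whenever }v_j\ne0.\tag{3}$$

By Lemma 4(e), it suffices to prove lower semicontinuity. Let $P\in\mathcal U$, and let $x\in S(P)$ have active set $J$. We show that $\operatorname{dist}(x,S(P'))\to0$ as $P'=(f',c')\to P$. The proof is by induction on $|J|$, simultaneously for all $P$ and $x$. Constraints outside $J$ stay inactive near $x$.

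*Case 1. $J$ is regular.* The points $x^J(P')$ converge to $x$ and belong to $S(P')$. By (2), this covers all sets with at most $n$ elements.

*Case 2. $J$ is abnormal and $|J|=n+1$.* Let $i$ be the index given by (RC) for $v$. The set $J-i$ has $n$ elements and rank $n$, so $c'_{J-i}$ has a zero $y$ that tends to $x$. If $c_i'(y)\ge0$, then $y\in S(P')$ by Lemma 4(b). Assume that $c_i'(y)<0$.

Suppose first that $J\cap\mathcal G=\emptyset$. Then $-v$ is also an abnormal multiplier. So there is a $j$ with $v_j>0$ for which $J-j$ is strictly stationary. Let $w$ be the zero of $c'_{J-j}$, which tends to $x$. By (3), $\tilde v_jc_j'(w)=\tilde v_ic_i'(y)>0$. Thus $w$ is feasible, and $w\in S(P')$.

Suppose next that $J\cap\mathcal G\ne\emptyset$. For every $r\in J\cap\mathcal G$ we have $v_r>0$, since otherwise $J-r$ would be abnormal with $n$ elements. In particular, $J-r$ is independent. For $w\in Z$ with $c'_{J\setminus\mathcal G}(w)=0$, equation (3) reads

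$$\sum_{r\in J\cap\mathcal G}\tilde v_rc'_r(w)=\tilde v_ic_i'(y)>0.\tag{4}$$

Let $\Sigma$ be the set of feasible points of $\text{NLP}^J(P')$ in $Z$. By (4), it contains the zero of $c'_{J-r}$ for each $r\in J\cap\mathcal G$, so it is nonempty. The right side of (4) tends to zero as $P'\to P$. Hence $c'_J\to0$ uniformly on $\Sigma$, and $\Sigma$ shrinks to $x$ by Lemma 4(c). Equation (4) also shows that some inequality is inactive at each point of $\Sigma$, so the active gradients there are independent. A minimizer of $f'$ over the compact set $\Sigma$ is therefore a KKT point of $\text{NLP}^J(P')$, and it belongs to $S(P')$.

*Case 3. $J$ is abnormal and $|J|\ge n+2$.* Take an arbitrarily small closed ball $V\subseteq Z$ around $x$ such that $S(P)\cap V=\{x\}$ and the constraints outside $J$ are positive on $V$. For $s\in\mathbb R^J$, let $P'_s$ be $P'$ with $c'_J$ replaced by $c'_J-s$.

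By closedness of $S$, there is an open ball $O$ around $0\in\mathbb R^J$ with the following property. For all $P'$ near $P$ and all $s\in O$, the problem $P'_s$ lies in $\mathcal U$, has no weakly stationary point on $\partial V$, and has its constraints outside $J$ positive on $V$. Fix such a $P'$, and put

$$E=\{s\in O\mid S(P'_s)\cap V\ne\emptyset\},\qquad N=c'_J(V).$$

The set $E$ is closed in $O$. The set $N$ is a compact Lipschitz image of an $n$-dimensional ball in a space of dimension at least $n+2$. From any point outside $N$, almost every ray therefore misses $N$. It follows that $O\setminus N$ is connected and dense in $O$.

If $s\in O\setminus N$, every point of $S(P'_s)\cap V$ lies in $\operatorname{int}V$ and has an active set properly contained in $J$. By induction, $E\setminus N$ is open.

To see that $E\setminus N$ is nonempty, use (RC) to choose $i$ with $J-i$ strictly stationary. Let $s=c'_J(x)-\varepsilon e_i$, where $e_i$ is the $i$th unit vector. For $P'$ near $P$ and small $\varepsilon>0$, we have $s\in O$. The point $x$ is feasible for $P'_s$ with active set $J-i$, so $s\in E$ by Lemma 4(b). Since $c'_{J-i}$ is injective on $Z$, we have $s\notin N$.

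Connectedness gives $E\supseteq O\setminus N$, and closedness gives $E=O$. In particular, $S(P')$ meets $V$. □

For an ordinary nonlinear program we have $\mathcal F=\emptyset$, and (RC) reduces to MFCQ. The proof applies unchanged. Together with Lemma 3, it shows that continuous stability already forces local uniqueness. This parallels the theorem of Dontchev and Rockafellar (1996) that the Aubin property of a canonically perturbed KKT system implies strong regularity. Example 1 shows that, with complementarity constraints, continuity no longer forces uniqueness.

## 4. The modulus of continuity.

Only two moduli can occur, and a rank condition distinguishes them.

**(FR)** The *full rank condition* holds if every stationary set is independent or has rank $n$.

For nonlinear programs under MFCQ, Robinson (1982) showed that Lipschitz continuity can fail, and Gfrerer (1987) established the exponent $1/2$. Below, $d_H$ denotes the Hausdorff distance.

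**THEOREM 6.** *Assume (RC) and (IC), and let $Z$ be sufficiently small. Then, with $\alpha=1/2$ and some constant $L$,*

$$d_H(S(P),S(P'))\le L\,\|P-P'\|_{C^1}^{\alpha}\tag{5}$$

*for all $P,P'$ near $\bar P$ in $\mathcal P$. If (FR) holds, then (5) holds with $\alpha=1$. If (FR) fails, then no estimate (5) with $\alpha>1/2$ holds on any neighbourhood of $\bar P$, even in $\mathcal P_0$.*

PROOF. Put $\eta=\|P-P'\|_{C^1}$. We first compare points $x\in S(P)$ and $x'\in S(P')$ with the same active set $J$. Note that $c_J(x)=0$ and $c_J(x')=O(\eta)$.

If $J$ has rank $n$, then $\|x-x'\|=O(\eta)$ by Lemma 4(c).

If $J$ is independent, the Jacobian of its Lagrange equations is nonsingular at the reference point by (IC)(a). The point $x'$ and its multiplier solve the equations for $P$ up to an error $O(\eta)$. Again $\|x-x'\|=O(\eta)$.

Under (FR) there is no other case. In the remaining case $J$ is regular and dependent. By Lemma 3, $H(\omega)$ is positive definite on $T_J$ for all $\omega$ in the compact set $\Lambda_J$. For large $\rho$, the matrices $H(\omega)+2\rho\sum_{i\in J}a_ia_i^\top$ are therefore uniformly positive definite. A multiplier $\omega$ at $x$ is close to $\Lambda_J$. Hence the function $f-\omega^\top c+\rho\|c_J\|^2$ is uniformly strongly convex near $\bar z$, and its gradient vanishes at $x$. This gives, with a fixed $\gamma>0$,

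$$f(x')-f(x)\ge\gamma\|x-x'\|^2-O(\eta).$$

Adding the same inequality with $P$ and $P'$ interchanged yields $\|x-x'\|^2=O(\eta)$.

Now fix any $x\in S(P)$. By Theorem 5, the function

$$\varphi(\tau)=\operatorname{dist}\big(x,S(P+\tau(P'-P))\big),\qquad \tau\in[0,1],$$

is continuous, and $\varphi(0)=0$. Classify $\tau$ by the active set of a nearest point. On each class, $\varphi$ varies by $O(\eta^\alpha)$. Its range is thus an interval covered by at most $2^{|A|}$ sets of diameter $O(\eta^\alpha)$. This proves (5).

Finally, suppose that a stationary set is dependent and has rank less than $n$. It is regular by (2). Extending a basic subset, we find a basic $J$ and an $r\in\mathcal G\setminus J$ such that $J+r$ is dependent and $T_J$ contains a unit vector $u$. Let $\sum_{i\in J+r}v_ia_i=0$ with $v_r=1$.

Restrict to $J+r$, and move the multiplier to an $\omega\in M_{J+r}$ with no zero entry on $J+r$. Call the resulting data $(f,c)$. Define $P_\delta$ by adding $\delta u^\top(x-\bar z)$ to $c_r$ and $\omega_r\delta u^\top(x-\bar z)$ to $f$. Then $\bar z\in S(P_\delta)$ with multiplier $\omega$. Let $P'_\delta$ arise from $P_\delta$ by subtracting $\delta^2$ from the $r$th constraint.

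The Jacobian of the constraints $J+r$ of $P_\delta$ at $\bar z$ has least singular value at least $\gamma\delta$, for some fixed $\gamma>0$. Suppose that $x\in S(P'_\delta)$ and $\|x-\bar z\|\le\theta\delta$, where $\theta>0$ is small and independent of $\delta$. At $x$ the least singular value is at least $\gamma\delta/2$, and $\omega$ solves (1) up to an error $O(\theta\delta)$. The multiplier at $x$ is thus within $O(\theta)$ of $\omega$, so all constraints in $J+r$ are active. Consequently

$$\delta^2=v^\top c(x)+\delta u^\top(x-\bar z)\le(O(\theta^2)+\theta)\,\delta^2,$$

which is false for small $\theta$. Hence $d_H(S(P_\delta),S(P'_\delta))\ge\theta\delta$, although the two problems differ only by the constant $\delta^2$. □

## 5. Branching and uniqueness.

Call $J\cap\mathcal F$ the *pattern* of $J$. The following condition takes the place of upper level strict complementarity.

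**(SC)** The *separation condition* holds if, for any two basic sets $J,J'$ with different patterns, the system

$$a_i^\top d\ge0,\ \ i\in J,\qquad a_i^\top d\le0,\ \ i\in J'\tag{6}$$

has only the solution $d=0$.

**THEOREM 7.** *Assume (RC) and (IC), and let $Z$ be sufficiently small.*

(1) *For $P$ near $\bar P$, the number of points in $S(P)$ is at most the number of patterns of basic sets.*

(2) *$S$ is single valued near $\bar P$ if and only if (SC) holds. This is true both in $\mathcal P$ and in $\mathcal P_0$.*

PROOF. A *carrier* of $x\in S(P)$ is a regular subset $J$ of its active set such that (1) is solvable in $M_J$. Every $x\in S(P)$ has one. Indeed, if the active set is abnormal, we apply (RC) repeatedly until we reach a regular, strictly stationary set, and then use Lemma 4(b). Every carrier is stationary and contains a basic set with the same pattern.

Let $P_\nu=(f_\nu,c_\nu)\to\bar P$, and let $x_\nu\ne x'_\nu$ be points of $S(P_\nu)$. After passing to a subsequence, they have fixed carriers $J,J'$, with multipliers $\omega_\nu\to\omega\in\Lambda_J$ and $\omega'_\nu\to\omega'\in\Lambda_{J'}$. We may also assume that $(x'_\nu-x_\nu)/\|x'_\nu-x_\nu\|\to d$. Feasibility implies that $d$ solves (6).

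We claim that $J$ and $J'$ have different patterns. Suppose not, so that $J\setminus\mathcal G=J'\setminus\mathcal G$. If $J\cup\mathcal G$ is independent, both points equal $x^{J\cup\mathcal G}(P_\nu)$, a contradiction. So $J\cup\mathcal G$ is dependent. By (6),

$$0\le\sum_i\omega_ia_i^\top d=a_0^\top d=\sum_i\omega'_ia_i^\top d\le0.$$

Hence $d\in T_{J(\omega)}\cap T_{J'(\omega')}$. Lemma 3 gives $d^\top H(\omega)d>0$ and $d^\top H(\omega')d>0$. With $L_\nu=f_\nu-\omega_\nu^\top c_\nu$, Taylor's formula yields

$$f_\nu(x'_\nu)-f_\nu(x_\nu)\ge L_\nu(x'_\nu)-L_\nu(x_\nu)>0$$

for large $\nu$. By symmetry the reverse inequality holds as well, which is absurd.

The claim holds for any choice of carriers, so it proves (1). Passing to basic subsets of $J$ and $J'$ with the same patterns, we also see that (SC) implies uniqueness.

Conversely, let $S$ be single valued near $\bar P$ in $\mathcal P_0$. We first show:

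$$\text{if }J\text{ is basic and }i\in\mathcal F\setminus J,\text{ then }J+i\text{ is abnormal.}\tag{7}$$

Suppose that $J+i$ is regular. Restrict to $J+i$, and then add a much smaller $\varepsilon>0$ to $c_i$. Both $\bar z$ and $x^{J+i}$ are weakly stationary for the new problem. They differ, because the $i$th constraint is active only at the latter. This proves (7).

By (2) and (7), a basic set $J$ that does not contain $\mathcal F$ has $n$ elements. Its multipliers on $J\cap\mathcal G$ are positive, since otherwise a smaller set would be basic. Thus $J$ is strictly stationary.

Now suppose that basic sets $J,J'$ with different patterns admit a solution $d\ne0$ of (6). By symmetry, assume that $J$ does not contain $\mathcal F$. Put $x=\bar z-td$ for small $t>0$. Choose vectors $b_i=O(t)$ with $\bar c_i(x)+b_i^\top(x-\bar z)=-ta_i^\top d$, and define

$$c_i(w)=\bar c_i(w)+b_i^\top(w-\bar z)+t(a_i^\top d)^+,\qquad f(w)=\bar f(w)+\sum_i\omega_i'b_i^\top(w-\bar z),$$

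where $\omega'$ is the multiplier of $J'$. Then $c_i(\bar z)=t(a_i^\top d)^+$ and $c_i(x)=t(-a_i^\top d)^+$. Both points are feasible, with $J'$ active at $\bar z$ and $J$ active at $x$. The first is weakly stationary with multiplier $\omega'$, and the second is weakly stationary by Lemma 4(b). This contradicts uniqueness. □

We next return to the parametric setting of Scheel and Scholtes. A multiplier satisfies *upper level strict complementarity* if it has no zero entry at the active indices of any row of $F$ with two or more active components.

Recall also that a point is *C-stationary* if it has a multiplier with no two entries of opposite sign in the same row. It is *B-stationary* if it is a KKT point of every program obtained by fixing one active component per row at zero and requiring the others to be nonnegative.

**COROLLARY 8.** *Let the data of $P(t)$ be $C^2$ jointly in $(z,t)$, with $P(\bar t)=\bar P$. Assume (RC) and (IC), and let $Z$ be sufficiently small. The following hold for $t$ near $\bar t$.*

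(1) *The set $S(P(t))$ is nonempty, finite, and Hölder continuous in $t$ with exponent $1/2$. Under (FR) it is Lipschitz continuous, and its graph is covered by the graphs of finitely many $C^1$ functions. Under (FR) and (SC) it is a single piecewise smooth function.*

(2) *If $\bar z$ is a local minimizer, then $S(P(t))$ contains a strict local minimizer of $P(t)$.*

(3) *Suppose that MFCQ holds. Then (SC) is equivalent to upper level strict complementarity of every $\omega\in\Lambda_A$. If (SC) holds and $\bar z$ is C-stationary or B-stationary, then the point in $S(P(t))$ has the same property.*

PROOF. (1) The map $t\mapsto P(t)$ is continuous in the $C^2$ norm and locally Lipschitz in the $C^1$ norm, so Theorems 5–7 apply. Under (FR), every weakly stationary point solves either the Lagrange equations of a basic set or $n$ independent constraint equations. The implicit function theorem supplies the $C^1$ functions.

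(2) Every local minimizer in $Z$ is weakly stationary. For a regular active set this follows from the KKT theorem, and for an abnormal one from (2) and Lemma 4(b). The local minimizers in $Z$ are therefore finite in number, hence strict. Choose a ball in $Z$ on which $\bar z$ is the unique global minimizer of $\bar P$. By Theorem 5, $P(t)$ has feasible points tending to $\bar z$. Its minimizers over the ball then tend to $\bar z$ and are local minimizers.

(3) Suppose that a multiplier violates upper level strict complementarity at $i$. Then $A-i$ is stationary and contains a basic set $J$. Since $J+i$ is regular, (7) fails, and so does (SC). If no multiplier violates it, every stationary set has the pattern $\mathcal F$, and (SC) is vacuous.

In the latter case, each entry $\omega_i$ in a row with several active components has a fixed nonzero sign on the compact convex set $\Lambda_A$. At the perturbed point all of $\mathcal F$ is active, and the multipliers are close to $\Lambda_A$, so they have the same signs. C-stationarity means that these signs agree within each row. B-stationarity means that they are all positive. □

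The hypotheses of Theorem 12 of Scheel and Scholtes (2000) imply (RC), (IC) and (FR). Under LICQ, the number of patterns in Theorem 7 equals their number of branches. The hypotheses of their Theorem 11 imply all four of our conditions. Their theorems say more in two respects, under their stronger hypotheses: they also describe the multipliers, and they represent the graph as a union of graphs of functions, where we assert only a covering.

All three programs of Example 1 satisfy (RC), (IC) and (FR).

- In the first, LICQ holds and both curvatures are nonzero.
- In the second, an abnormal multiplier has a negative entry in each of at least two doubly active rows. Releasing one such entry leaves a set of rank $n$. All basic sets have $n$ elements.
- In the third, the abnormal multipliers are the positive multiples of $(-1,1,1)$, and $a_0=2a_2+a_3$ lies in $\operatorname{int}C_{\{2,3\}}$. The basic sets are $\{1,2\}$ and $\{2,3\}$, and (SC) holds as well. For the objective $-z_1$ we have $a_0=-a_2-a_3$, and (RC) fails.

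## 6. Conclusion.

For MPCCs with $C^2$ data, the release and inertia conditions together characterize the continuous stability of a weakly stationary point. Given these two, the full rank condition characterizes Lipschitz continuity, and the separation condition characterizes uniqueness. All four conditions can be read off from first and second derivatives at the point. Necessity refers to perturbations that include quadratic changes of the objective and affine changes of the constraints. A more restricted parametric family may be stable without these conditions.
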